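# The Size of a Round of Disjunctive Cuts on Cross-Sections of the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-term disjunction on a cross-section of the $n$-dimensional second-order cone yields a convex cut whose usual conic formulation needs a new cone of dimension $n$. In this paper we ask how large an exact extended formulation of $k$ such cuts must be, where size is the number of three-dimensional second-order cones and linear constraints are free. We show that $n-2+k(\lceil\log_2k\rceil+1)$ cones always suffice, whereas the usual formulation uses on the order of $kn$. We also show that the logarithm cannot be removed: when $n\ge 2k+2$, every ellipsoid, paraboloid, and hyperboloid in this class admits $k$ non-split disjunctions whose cuts require at least $n-2+k(\ln k-2)$ cones. The worst-case size is therefore $\Theta(n+k\log k)$ for $k\le n$. The lower bound comes from the curvature of the cuts along a manifold on which all of them are tight.

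**Keywords:** Mixed-integer conic programming, second-order cone programming, disjunctive cuts, extended formulations

## 1 Introduction

In this paper we study the cost of adding several disjunctive cuts at once to the continuous relaxation

$$C:=\{x\in\mathbb L^n:\ a^\top x=1\}$$

of a mixed-integer second-order conic set. Here $\mathbb L^n:=\{x\in\mathbb R^n:\|(x_1;\dots;x_{n-1})\|\le x_n\}$, $n\ge3$, and $a\notin-\mathbb L^n$, so that $C$ is an ellipsoid, a paraboloid, or a hyperboloid. Any linear two-term disjunction on $C$ can be written in the homogeneous form $c_1^\top x\ge0\vee c_2^\top x\ge0$. Yıldız and Cornuéjols [22] showed that, under mild assumptions and for a suitable scaling of $c_1$ and $c_2$, the inequality

$$-(c_1+c_2)^\top x\le\sqrt{\big((c_1-c_2)^\top x\big)^2+\mathcal N\,(x_n^2-\|\tilde x\|^2)}\tag{1}$$

describes the closed convex hull of the disjunction on every ellipsoid and paraboloid, and in many cases on hyperboloids. In (1), $\tilde x:=(x_1;\dots;x_{n-1})$, and $\mathcal N>0$ is a constant determined by $c_1$ and $c_2$.

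Cuts are normally added in *rounds*. When the two terms are disjoint, (1) can be passed to a solver as one more constraint in $\mathbb L^n$. Otherwise, one can use the hull formulation of Ceria and Soares [6], which has two copies of $\mathbb L^n$. Either way, a round of $k$ cuts makes the conic part of the relaxation at least $k$ times larger. This appears wasteful because all the cuts contain the same quadratic $x_n^2-\|\tilde x\|^2$. However, replacing the square root of this quadratic with one new variable turns (1) into a reverse convex constraint. It is therefore not clear how much of the cone the cuts can share.

Closed-form conic cuts were derived by Dadush et al. [9] and Modaresi et al. [16] for split disjunctions, by Belotti et al. [1] for disjoint two-term disjunctions, and by Kılınç-Karzan and Yıldız [13] for general two-term disjunctions on $\mathbb L^n$. Burer and Kılınç-Karzan [5] treated nonconvex quadratic constraints. These descriptions concern one disjunction at a time. Another line of work uses linear cuts instead: Modaresi et al. [15] compared conic split cuts with linear cuts in extended formulations, and Lodi et al. [14] separated linear cuts from conic disjunctions. Extended formulations of a single cone were developed by Ben-Tal and Nemirovski [3] and Vielma et al. [20]. For two polytopes, Conforti et al. [7] proved that the number of additional variables in Balas's formulation is of optimal order among formulations of polynomial size. Obstructions to second-order cone formulations have been obtained from neighborliness [10, 18], chains of faces [21], and algebraic degree [11]. We are not aware of earlier work on the minimum size of a round of conic cuts.

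We measure size by the number of three-dimensional second-order cones. Our main result, Theorem 3, shows that the worst-case size of a round of $k$ cuts lies between

$$n-2+k(H_k-2)\qquad\text{and}\qquad n-2+k(\lceil\log_2k\rceil+1),$$

where $H_k:=1+\frac12+\dots+\frac1k$. The upper bound holds for all $k$. The lower bound holds on every cross-section when $n\ge2k+2$, and it allows any number of auxiliary variables and linear constraints. Thus, the cost of a cut is neither proportional to $n$ nor constant, but logarithmic in the number of cuts. The lower bound uses the non-parallel disjunctions covered by [22]. For split disjunctions we prove the upper bound, but we obtain a matching lower bound only for a restricted class of formulations.

In Section 2, we bound the size of a formulation from below in terms of curvature. In Section 3, we construct a small formulation for a round of cuts on the whole cone. In Section 4, we prove the main result, derive analogous bounds for the convex hull of a $k$-term disjunction, and close with two examples.

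We write $\operatorname{conv}K$, $\overline{\operatorname{conv}}\,K$, $\operatorname{int}K$, and $K^*$ for the convex hull, closed convex hull, interior, and dual cone of $K$. The Euclidean distance from $y$ to a subspace $U$ is $\operatorname{dist}(y,U)$, the $j$-th unit vector is $e_j$, and a tilde on a vector in $\mathbb R^n$ removes its last entry.

## 2 Second-Order Cone Formulations and Curvature

A *formulation of size $N$* of a convex set $K$ is a representation

$$K=\{\psi(z):\ b(z)\ge0,\ \ B_i(z)\in\mathbb L^3\ \text{ for } i=1,\dots,N\},\tag{2}$$

where $\psi$, $b$, and $B_i$ are affine maps with real coefficients. The numbers of variables and of rows of $b$ are finite but otherwise unrestricted. We let $\operatorname{size}K$ be the least such $N$. Taking an affine image or intersecting with a polyhedron does not increase the size.

A constraint in $\mathbb L^m$ is linear when $m\le2$. When $m\geq3$, it can be replaced with $m-2$ constraints in $\mathbb L^3$ by introducing variables for partial norms [3], and we say that it *costs* $m-2$. Our lower bounds therefore also apply to the total dimension of the cones in any second-order cone formulation.

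The next lemma is a version of the factorization principle of Gouveia et al. [12].

**Lemma 1.** *Let $K$ be a nonempty convex set with $\operatorname{size}K=N<\infty$. Then $K$ has a formulation (2) of size $N$ such that every affine function $\ell$ that is nonnegative on $K$ satisfies*

$$\ell(\psi(z))=\lambda_0+\lambda^\top b(z)+\sum_{i=1}^N\mu_i^\top B_i(z)\qquad\text{for all } z,\tag{3}$$

*for some $\lambda_0\ge0$, $\lambda\ge0$, and $\mu_i\in\mathbb L^3$. If $K$ is a cone, then $\operatorname{size}K^*\le\operatorname{size}K$.*

*Proof.* Take a formulation of size $N$, restrict $z$ to the affine hull of its feasible set, and delete the rows of $b$ that vanish identically. Each remaining row is positive at some feasible point. Moreover, each $B_i$ belongs to $\operatorname{int}\mathbb L^3$ at some feasible point. Otherwise, its values would form a convex subset of the boundary of $\mathbb L^3$ and hence lie in a ray, and the constraint $B_i(z)\in\mathbb L^3$ could be replaced with linear constraints. Averaging these points gives a strictly feasible point, so (3) follows from the conic duality theorem [2].

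Conversely, (3) implies that $\ell$ is nonnegative on $K$. The identity (3) is a finite system of linear equations in $\ell,\lambda_0,\lambda,\mu_1,\dots,\mu_N$. Restricting it to linear functions $\ell$ gives a formulation of $K^*$ of size $N$. $\square$

For positive semidefinite $d\times d$ matrices $A_1,\dots,A_k$, let $\operatorname{sq}(A_1,\dots,A_k)$ be the least $N$ for which there are vectors $v_1,\dots,v_N$ and scalars $\lambda_{ij}\ge0$ with

$$A_j=\sum_{i=1}^N\lambda_{ij}\,v_iv_i^\top\qquad\text{for } j=1,\dots,k.\tag{4}$$

In other words, this is the least number of squares of linear forms from which all $k$ quadratic forms can be assembled.

The following proposition is our tool for lower bounds. It uses the fact that each three-dimensional cone contributes curvature in only one direction, as in the second-order analysis of [4]. Semialgebraic selections from formulations appear in a related role in [19].

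**Proposition 1.** *Let $A_1,\dots,A_k$ be positive semidefinite $d\times d$ matrices. Let $g_1,\dots,g_k$ be convex polynomials of degree at most two on $\mathbb R^k$, with a common zero $\bar y$ at which their gradients are linearly independent. Define*

$$F:=\{(u;y)\in\mathbb R^d\times\mathbb R^k:\ u^\top A_ju+g_j(y)\le0\ \text{ for } j=1,\dots,k\}.$$

*If a convex set $K\subseteq F$ coincides with $F$ in a neighborhood of $(0;\bar y)$, then $\operatorname{size}K\ge\operatorname{sq}(A_1,\dots,A_k)$.*

*Proof.* We may assume $N:=\operatorname{size}K<\infty$. Fix a formulation as in Lemma 1. Let $f_j(u;y):=u^\top A_ju+g_j(y)$, and let $2\hat A_j$ be the Hessian of $f_j$.

By the implicit function theorem, the equations $f_1=\dots=f_k=0$ have a unique smooth solution $y(u)$ near $\bar y$ for $u$ in a small open ball $\Omega$ around the origin, and $Dy(0)=0$. The graph of this solution is the intersection of an algebraic set with a product of two balls, so it is semialgebraic. Shrinking $\Omega$ if necessary, we have $\phi(u):=(u;y(u))\in K$ for all $u\in\Omega$.

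By semialgebraic choice, there is a semialgebraic map $z(u)$ such that $z(u)$ is feasible in (2) and $\psi(z(u))=\phi(u)$. By $C^2$ cell decomposition, $\Omega$ has a dense open subset $\Omega'$ with the following properties (see [8, Chapters 3 and 6] for both facts):

- $z(u)$ is twice continuously differentiable on $\Omega'$;
- locally on $\Omega'$, each row of $b(z(u))$ is always zero or always positive;
- locally on $\Omega'$, each $B_i(z(u))$ is always zero, always a nonzero boundary point of $\mathbb L^3$, or always an interior point.

Fix $u^0\in\Omega'$ and an index $j$, and let $x^0:=\phi(u^0)$. The affine function

$$\ell_j(x):=-\nabla f_j(x^0)^\top(x-x^0)=-f_j(x)+(x-x^0)^\top\hat A_j(x-x^0)$$

is nonnegative on $K$. Because $f_j(\phi(u))=0$ on $\Omega$, the Hessian of $\ell_j\circ\phi$ at $u^0$ is

$$2\,D\phi(u^0)^\top\hat A_j\,D\phi(u^0).\tag{5}$$

We now compute the same Hessian from the identity (3) for $\ell_j$, evaluated at $z(u)$. All terms on the right-hand side of (3) are nonnegative, and their sum vanishes at $u^0$, so each of them vanishes at $u^0$. Thus, $\lambda_0=0$. A row of $b$ either has multiplier zero or vanishes in a neighborhood of $u^0$. Likewise, if $B_i(z(u^0))$ is an interior point, then $\mu_i=0$, and if it is zero, then $B_i(z(u))$ vanishes near $u^0$. None of these terms contributes to the Hessian.

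For every remaining index $i$, we can write

$$B_i(z(u))=\rho_i(u)\,\big(\cos\theta_i(u);\ \sin\theta_i(u);\ 1\big)$$

near $u^0$, where $\rho_i>0$ and $\theta_i$ are twice continuously differentiable and do not depend on $j$. The conditions $\mu_i\in\mathbb L^3$ and $\mu_i^\top B_i(z(u^0))=0$ force $\mu_i=\kappa_{ij}(-\cos\theta_i(u^0);-\sin\theta_i(u^0);1)$ for some $\kappa_{ij}\ge0$. The corresponding term of (3) is

$$\kappa_{ij}\,\rho_i(u)\big(1-\cos(\theta_i(u)-\theta_i(u^0))\big),$$

and its Hessian at $u^0$ is $\kappa_{ij}\rho_i(u^0)\nabla\theta_i(u^0)\nabla\theta_i(u^0)^\top$. Hence, the $k$ matrices (5) have a representation of the form (4) with $N$ vectors.

Finally, let $u^0$ tend to the origin within $\Omega'$. Since $Dy(0)=0$, the matrices (5) converge to $2A_j$. We may take the $N$ vectors to have unit length, in which case the coefficients are bounded by the traces of the matrices (5). Passing to a convergent subsequence gives a representation (4) of $A_1,\dots,A_k$ with $N$ vectors. $\square$

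As a first consequence, we determine the size of the joint epigraph of convex quadratic forms exactly.

**Corollary 1.** *The set $\{(u;y):\ u^\top A_ju\le y_j \text{ for } j=1,\dots,k\}$ has size $\operatorname{sq}(A_1,\dots,A_k)$.*

*Proof.* The lower bound is Proposition 1 with $g_j(y)=-y_j$. For the upper bound, use (4) and the constraints $(v_i^\top u)^2\le s_i$ and $\sum_i\lambda_{ij}s_i\le y_j$. $\square$

## 3 Rounds of Cuts on the Second-Order Cone

In this section, we consider homogeneous disjunctions on the whole cone. Let $Q_i:=\{x\in\mathbb L^n:c_i^\top x\ge0\}$ for $i\in\{1,2\}$. As in [22], we exclude degenerate cases.

**Assumption 1.** *Neither of $Q_1$ and $Q_2$ contains the other, and both intersect $\operatorname{int}\mathbb L^n$.*

Under this assumption, $c_1$ and $c_2$ can be scaled by positive numbers so that

$$\|\tilde c_1\|^2-c_{1,n}^2=\|\tilde c_2\|^2-c_{2,n}^2=1.\tag{6}$$

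We use this scaling throughout, and we let $\mathcal N:=\|\tilde c_1-\tilde c_2\|^2-(c_{1,n}-c_{2,n})^2$.

**Theorem 1** ([22], Remark 2 and Theorem 2)**.** *Suppose Assumption 1 and (6) hold. Then $\mathcal N>0$ and $\operatorname{conv}(Q_1\cup Q_2)=\{x\in\mathbb L^n: x\text{ satisfies (1)}\}$.*

The definition of $\mathcal N$ allows us to write

$$\frac{c_1-c_2}{\sqrt{\mathcal N}}=(\alpha h;\beta)\qquad\text{where }\|h\|=1,\quad\alpha>0,\quad\alpha^2-\beta^2=1.$$

We first observe that the only high-dimensional ingredient of (1) is the distance from $\tilde x$ to the line $\mathbb Rh$. This is true whether or not the two terms overlap.

**Proposition 2.** *Suppose Assumption 1 and (6) hold. A point $x\in\mathbb L^n$ satisfies (1) if and only if there are scalars $s$ and $\tau$ such that*

$$s\ge\operatorname{dist}(\tilde x,\mathbb Rh),\qquad \sqrt{\mathcal N}\,\tau\ge-(c_1+c_2)^\top x,\qquad (s;\ \tau;\ \beta h^\top\tilde x+\alpha x_n)\in\mathbb L^3.\tag{7}$$

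*Proof.* Let $\xi:=h^\top\tilde x$. From $\alpha^2-\beta^2=1$ we get $(\alpha\xi+\beta x_n)^2+x_n^2-\xi^2=(\beta\xi+\alpha x_n)^2$. The expression under the square root in (1) is therefore

$$\mathcal N\big((\beta\xi+\alpha x_n)^2-\operatorname{dist}(\tilde x,\mathbb Rh)^2\big).$$

On $\mathbb L^n$ this expression is nonnegative, and so is $\beta\xi+\alpha x_n$. Hence, (1) holds if and only if the last constraint in (7) holds with $s=\operatorname{dist}(\tilde x,\mathbb Rh)$ and $\tau=\max\{0,-(c_1+c_2)^\top x/\sqrt{\mathcal N}\}$. These are the values of least absolute value permitted by the first two constraints. $\square$

It remains to model $k$ distances simultaneously. Projecting once onto the span of the $k$ lines gives size $O(n+k^2)$. We do better with recursive halving, a standard device in leave-one-out computations.

**Lemma 2.** *Let $d\ge2$, and let $U_1,\dots,U_k$ be subspaces of $\mathbb R^d$ with $1\le\dim U_j\le m$. Then the set*

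$$\{(y;s)\in\mathbb R^d\times\mathbb R^k:\ s_j\ge\operatorname{dist}(y,U_j)\ \text{ for } j=1,\dots,k\}$$

*has size at most $d-2+mk\lceil\log_2k\rceil$.*

*Proof.* Take a binary tree of depth $\lceil\log_2k\rceil$ with leaves $1,\dots,k$, in which every internal node has two children. Identify each node $T$ with the set of leaves below it, and let $U_T:=\sum_{j\in T}U_j$. For the root $T_0$, let the columns of $E_{T_0}$ be an orthonormal basis of $U_{T_0}^\perp$. For a child $T'$ of $T$, let the columns of $E_{T'}$ be an orthonormal basis of $U_T\cap U_{T'}^\perp$. Then

$$\operatorname{dist}(y,U_{T_0})=\|E_{T_0}^\top y\|,\qquad \operatorname{dist}(y,U_{T'})^2=\operatorname{dist}(y,U_T)^2+\|E_{T'}^\top y\|^2.\tag{8}$$

Introduce a variable $s_T$ for each node, with $s_{\{j\}}=s_j$, and impose

$$\|E_{T_0}^\top y\|\le s_{T_0},\qquad \|(s_T;E_{T'}^\top y)\|\le s_{T'}\quad\text{for each child } T' \text{ of each node } T.\tag{9}$$

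By (8) and induction from the root, (9) implies $s_T\ge\operatorname{dist}(y,U_T)$ for all $T$. Conversely, if $s_j\ge\operatorname{dist}(y,U_j)$ for all $j$, then setting $s_T=\operatorname{dist}(y,U_T)$ at the internal nodes satisfies (9).

The constraint at the root costs at most $d-2$. The constraint for $T'$ costs $\dim U_T-\dim U_{T'}\le m|T\setminus T'|$, so the two children of $T$ together cost at most $m|T|$. The sum of $|T|$ over the internal nodes equals the sum of the depths of the leaves, which is at most $k\lceil\log_2k\rceil$. $\square$

We can now state the main result of this section.

**Theorem 2.** *Consider $k$ disjunctions on $\mathbb L^n$ that satisfy Assumption 1, and let $K$ be the set of points in $\mathbb L^n$ that satisfy all $k$ cuts (1). Then*

$$\operatorname{size}K\le n-2+k(\lceil\log_2k\rceil+1).$$

*Proof.* Let $h_j$ be the vector $h$ of the $j$-th disjunction. By Lemma 2 with $d=n-1$ and $m=1$, the inequalities $s_j\ge\operatorname{dist}(\tilde x,\mathbb Rh_j)$ together cost at most $n-3+k\lceil\log_2k\rceil$. Add the constraint $(s_1;h_1^\top\tilde x;x_n)\in\mathbb L^3$. For each $j$, add the last two constraints of (7) with $s=s_j$ and a new variable $\tau_j$.

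The added constraints remain satisfied when each $s_j$ is decreased to $\operatorname{dist}(\tilde x,\mathbb Rh_j)$. For these values, the first of them says $x\in\mathbb L^n$, and the others describe the cuts by Proposition 2. We have added $k+1$ cones. $\square$

**Remark 1.** *This formulation is computed by orthogonalization, and it has only $O(k)$ linear inequalities. Its coefficient matrices may be dense, and we make no claim about running times. When $k>n$, dividing the cuts into groups of at most $n$ gives the bound $k(\lceil\log_2n\rceil+3)$.*

## 4 Rounds of Cuts on Cross-Sections of the Second-Order Cone

### 4.1 The Main Result

A disjunction $l_1^\top x\ge l_{1,0}\vee l_2^\top x\ge l_{2,0}$ on $C$ has terms $C_i:=\{x\in C:c_i^\top x\ge0\}$, where $c_i$ is a positive multiple of $l_i-l_{i,0}a$. We consider only disjunctions that satisfy the following assumption.

**Assumption 2.** *Neither of $C_1$ and $C_2$ contains the other, and both intersect $\operatorname{int}\mathbb L^n$.*

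Assumption 2 implies Assumption 1, so we may scale $c_1$ and $c_2$ as in (6). We call the cut (1) *exact* if adding it to $C$ gives $\overline{\operatorname{conv}}(C_1\cup C_2)$. By Theorem 3(a) and Corollaries 1 and 2 of [22], the cut is exact in each of the following cases: $a\in\mathbb L^n$; the disjunction is a split; or $a^\top r=0$, where $r:=(\tilde c_1-\tilde c_2;\ c_{2,n}-c_{1,n})$.

To apply Proposition 1, we need directions for which few squares can be shared. We take them close together on the moment curve. For $d\ge2$ and $j=1,\dots,k$, let

$$t_j:=\frac{j}{2kd^2},\qquad w_j:=\frac{(1;t_j;\dots;t_j^{d-1})}{\|(1;t_j;\dots;t_j^{d-1})\|},\qquad W_j:=I-w_jw_j^\top.\tag{10}$$

A vector that is used for many of the matrices $W_j$ corresponds to a polynomial with many roots near zero. Such a polynomial has small low-order coefficients, so every $W_j$ must also use vectors that are shared less widely. The next lemma makes this precise.

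**Lemma 3.** *The matrices in (10) satisfy*

$$\operatorname{sq}(W_1,\dots,W_k)\ge k\sum_{l=1}^{d-1}\frac1{\min\{l,k\}}.$$

*Proof.* Let $W_j=\sum_{i=1}^N\lambda_{ij}v_iv_i^\top$ with $\|v_i\|=1$ and $\lambda_{ij}\ge0$. We have $\lambda_{ij}\le v_i^\top W_jv_i\le1$, and taking traces gives $\sum_i\lambda_{ij}=d-1$. Say that $j$ *uses* $i$ if $\lambda_{ij}>0$, and let $\nu_i$ be the number of indices $j$ that use $i$. We may assume $\nu_i\ge1$ for all $i$.

Number the coordinates $0,\dots,d-1$, and define the polynomial $p_i(t):=\sum_{q=0}^{d-1}v_{i,q}t^q$. If $j$ uses $i$, then $w_j^\top W_jw_j=0$ implies $v_i^\top w_j=0$, that is, $p_i(t_j)=0$. Thus, $p_i$ has at least $\nu_i$ distinct roots in $(0,\delta]$, where $\delta:=1/(2d^2)$. In particular, $\nu_i\le d-1$.

Let $0\le q<\nu_i$. By Rolle's theorem, the $q$-th derivative of $p_i$ has a root $t\in(0,\delta]$, and so

$$0=\frac{p_i^{(q)}(t)}{q!}=v_{i,q}+\sum_{s=1}^{d-1-q}\binom{q+s}{s}v_{i,q+s}\,t^s.$$

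Using $\binom{q+s}{s}\le d^s$ and $|v_{i,q+s}|\le1$, we obtain

$$|v_{i,q}|\le\sum_{s\ge1}(d\delta)^s\le2d\delta=\frac1d\qquad\text{for } 0\le q<\nu_i.\tag{11}$$

Now fix $j$ and $l\in\{1,\dots,d-1\}$, and let $P$ be the orthogonal projection onto the coordinates $0,\dots,l$. If $\nu_i>l$, then (11) gives $\|Pv_i\|^2\le(l+1)/d^2\le1/d$. Therefore,

$$l\le l+1-\|Pw_j\|^2=\operatorname{tr}(PW_j)=\sum_i\lambda_{ij}\|Pv_i\|^2\le\big|\{i:\ j\text{ uses } i,\ \nu_i\le l\}\big|+\frac{d-1}{d}.$$

It follows that $j$ uses at least $l$ indices $i$ with $\nu_i\le l$. Equivalently, among the indices used by $j$, the $l$-th smallest value of $\nu_i$ is at most $l$. It is also at most $k$. Consequently,

$$N=\sum_{j=1}^k\ \sum_{i:\ j\text{ uses } i}\frac1{\nu_i}\ \ge\ k\sum_{l=1}^{d-1}\frac1{\min\{l,k\}}.\qquad\square$$

When $n\ge2k+2$ and $d:=n-1-k$, we have $d-1\ge k$, and Lemma 3 reads

$$\operatorname{sq}(W_1,\dots,W_k)\ge kH_k+(d-1-k)=n-2+k(H_k-2).\tag{12}$$

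**Theorem 3.** *Let $a\notin-\mathbb L^n$. Given $k$ disjunctions on $C$ that satisfy Assumption 2, let $R$ be the set of points in $C$ that satisfy all $k$ cuts (1).*

*a) For any such disjunctions, $\operatorname{size}R\le n-2+k(\lceil\log_2k\rceil+1)$.*

*b) If $n\ge2k+2$, then there are $k$ such disjunctions, each with disjoint terms and an exact cut, for which $\operatorname{size}R\ge n-2+k(H_k-2)$.*

*Proof.* Part (a) follows from Theorem 2 because $R=\{x\in K:a^\top x=1\}$.

For part (b), let $d:=n-1-k$, and write $x=(u;y;x_n)$ with $u\in\mathbb R^d$ and $y\in\mathbb R^k$. The statement is invariant under linear automorphisms of $\mathbb L^n$, since by Theorem 1 the cuts are determined by convex hulls. The set $C$ contains an interior point of $\mathbb L^n$, and the automorphisms act transitively on the interior. We may therefore assume $e_n\in C$, that is, $a_n=1$. After a rotation of the first $n-1$ coordinates, we may further assume $a=(0;a';1)$ for some $a'\in\mathbb R^k$.

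With $w_j$ as in (10), define the $j$-th disjunction by

$$c_1:=(2w_j;\,-e_j;\,-2),\qquad c_2:=(-2w_j;\,-e_j;\,-2).\tag{13}$$

These vectors satisfy (6). Because $c_1+c_2\in-\operatorname{int}\mathbb L^n$, the terms $C_1$ and $C_2$ are disjoint. The point $x':=(w_j;0;1)\in\mathbb L^n$ satisfies $c_1^\top x'=0$ and $a^\top x'=1$. Since $c_1\notin-\mathbb L^n$, there is also a point $x''\in\operatorname{int}\mathbb L^n$ with $c_1^\top x''>0$. For small $\epsilon>0$, a positive multiple of $x'+\epsilon x''$ belongs to $C_1\cap\operatorname{int}\mathbb L^n$. The same argument applies to $C_2$, so Assumption 2 holds. Moreover, $r=(4w_j;0;0)$ is orthogonal to $a$, so the cut is exact.

For this disjunction $\mathcal N=16$, and (1) becomes

$$x_n+\tfrac12y_j\le\sqrt{x_n^2-u^\top W_ju-\|y\|^2}.$$

The left-hand side is nonnegative on $\mathbb L^n$. Hence, for points of $\mathbb L^n$ with $x_n=1$, the cut is equivalent to

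$$u^\top W_ju+g_j(y)\le0,\qquad\text{where } g_j(y):=y_j+\tfrac14y_j^2+\|y\|^2.\tag{14}$$

Let $K$ be the cone of points in $\mathbb L^n$ that satisfy all $k$ cuts, and take any formulation (2) of $R$. Add a variable $\tau\ge\frac12$, and replace $\psi(z)$, $b(z)$, and $B_i(z)$ with $\tau\psi(z/\tau)$, $\tau b(z/\tau)$, and $\tau B_i(z/\tau)$. These maps are linear in $(z;\tau)$, and they give a formulation of the same size for $\{x\in K:a^\top x\ge\frac12\}$. Intersecting with $x_n=1$, we see that $\operatorname{size}R$ is at least the size of

$$K':=\{(u;y):\ \|(u;y)\|\le1,\ \ a'^\top y\ge-\tfrac12,\ \ \text{(14) holds for } j=1,\dots,k\}.$$

The first two constraints are inactive near the origin. The functions $g_j$ are convex, with $g_j(0)=0$ and $\nabla g_j(0)=e_j$. Proposition 1 with $\bar y=0$ now gives $\operatorname{size}K'\ge\operatorname{sq}(W_1,\dots,W_k)$, and (12) completes the proof. $\square$

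**Corollary 2.** *Let $n\ge4$ and $1\le k\le n$. For every $a\notin-\mathbb L^n$, the largest size of a round of at most $k$ cuts (1) on $C$ is $\Theta(n+k\log k)$, with absolute implied constants.*

*Proof.* The upper bound is Theorem 3(a). For the lower bound, apply Theorem 3(b) with $k':=\min\{k,\lfloor(n-2)/2\rfloor\}\ge k/5$. The resulting bound $k'H_{k'}+(n-2-2k')$ is at least $k'H_{k'}$ and at least $(n-2)/2$. $\square$

In branch-and-cut, the cuts are not known in advance. For split disjunctions on the integer variables, the shared part of the formulation can nevertheless be built once.

**Corollary 3.** *Let $n\ge4$ and $l_1,\dots,l_p\in\mathbb R^n$. There is a formulation of $C$ of size at most $n-2+p\lceil\log_2p\rceil$ with the following property. For every $j$ and every split $l_j^\top x\le\pi_0\vee l_j^\top x\ge\pi_1$ that satisfies Assumption 2, the exact cut can be added using one variable, one linear inequality, and one constraint in $\mathbb L^4$. Any number of these cuts can be added simultaneously.*

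*Proof.* Choose a unit vector $h_0\in\mathbb R^{n-1}$ with $\tilde a\in\mathbb Rh_0$. For each $j$, choose a line $U_j\subseteq h_0^\perp$ such that the plane $V_j:=\mathbb Rh_0+U_j$ contains $\tilde l_j$. Apply Lemma 2 in $h_0^\perp$ to the projection of $\tilde x$. This models all the inequalities $s_j\ge\operatorname{dist}(\tilde x,V_j)$ at a cost of at most $n-4+p\lceil\log_2p\rceil$. The condition $x\in\mathbb L^n$ is then one constraint in $\mathbb L^4$, involving $s_1$, two orthonormal coordinates of $\tilde x$ in $V_1$, and $x_n$.

For a split on $l_j$, both $c_1$ and $c_2$ lie in the span of $l_j$ and $a$, so $h\in V_j$. Let $h'\in V_j$ be a unit vector orthogonal to $h$. Then $\operatorname{dist}(\tilde x,\mathbb Rh)^2=\operatorname{dist}(\tilde x,V_j)^2+(h'^\top\tilde x)^2$. By Proposition 2, the cut consists of the linear inequality in (7) and the constraint $(s_j;\ h'^\top\tilde x;\ \tau;\ \beta h^\top\tilde x+\alpha x_n)\in\mathbb L^4$. $\square$

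### 4.2 Disjunctions with Many Terms

The standard formulation [6] of the convex hull of a $k$-term disjunction contains $k$ copies of the cone. By duality, our results show that this formulation can also be compressed, and that a logarithm again remains.

**Theorem 4.** *For $j=1,\dots,k$, let $Q_j:=\{x\in\mathbb L^n:G_jx\ge0\}$, where $G_j$ has $m\ge1$ rows and $Q_j\cap\operatorname{int}\mathbb L^n\ne\emptyset$. Let $Q:=\operatorname{conv}(Q_1\cup\dots\cup Q_k)$.*

*a) $\operatorname{size}Q\le n-3+mk(\lceil\log_2k\rceil+1)$.*

*b) If $m=2$, $k\ge2$, and $n\ge2k+2$, then there are such terms for which $\operatorname{size}Q\ge n-2+k(H_k-2)$.*

*Proof.* The cone $Q$ is closed [17, Corollary 9.1.3], so $\operatorname{size}Q=\operatorname{size}Q^*$ by Lemma 1. We have $Q^*=\bigcap_jQ_j^*$, and $Q_j^*=\mathbb L^n+G_j^\top\mathbb R^m_+$ by [17, Corollary 23.8.1].

a) Choose a subspace $U_j\subseteq\mathbb R^{n-1}$ with $1\le\dim U_j\le m$ that contains the rows of $G_j$ with their last entries removed. Let the columns of $E_j$ be an orthonormal basis of $U_j$. Then $x\in Q_j^*$ if and only if there are $\gamma\in G_j^\top\mathbb R^m_+$ and $s_j\ge\operatorname{dist}(\tilde x,U_j)$ such that

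$$\|(s_j;\ E_j^\top(\tilde x-\tilde\gamma))\|\le x_n-\gamma_n.$$

Each of these $k$ constraints costs at most $m$. By Lemma 2, the distances cost at most $n-3+mk\lceil\log_2k\rceil$.

b) Use the coordinates $x=(u;y;x_n)$ from the proof of Theorem 3, and let $Q_j:=\{x\in\mathbb L^n:y_j\ge|w_j^\top u|\}$. Each $Q_j$ contains $e_n$, and

$$Q_j^*=\mathbb L^n+\{(\xi w_j;\ \eta e_j;\ 0):\ \eta\ge|\xi|\}.$$

If $(u;y;1)\in Q_j^*$, then $(u;y)$ is within distance one of the plane spanned by $(w_j;0)$ and $(0;e_j)$. That is,

$$u^\top W_ju+g_j(y)\le0,\qquad\text{where } g_j(y):=\|y\|^2-y_j^2-1.$$

The converse holds whenever $y_j\ge|w_j^\top u|$. The convex functions $g_j$ all vanish at $\bar y:=\mathbf 1/\sqrt{k-1}$, where $\mathbf 1$ is the all-ones vector. Their Jacobian at $\bar y$ is $2(\mathbf 1\mathbf 1^\top-I)/\sqrt{k-1}$, which is nonsingular. Near $(0;\bar y)$, we have $y_j>|w_j^\top u|$ for all $j$. Proposition 1 therefore applies to $\{(u;y):(u;y;1)\in Q^*\}$, and the bound follows from (12). $\square$

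**Remark 2.** *Part (a) also covers cross-sections, with $m+1$ in place of $m$. Suppose each term on $C$ is given by $m$ linear inequalities and intersects $\operatorname{int}\mathbb L^n$. Homogenize these inequalities with $a^\top x$, and add $a^\top x\ge0$ to each term. Then $Q_j$ is the closed cone generated by the $j$-th term, and the closed convex hull of the disjunction is $\{x\in Q:a^\top x=1\}$.*

### 4.3 Two Examples

#### 4.3.1 A Round of Cuts on a Ball

Let $n=1000$, $k=256$, and $a=e_n$, so that $C$ is the unit ball in the variables $(u;y)\in\mathbb R^{743}\times\mathbb R^{256}$. The disjunctions (13) read

$$w_j^\top u\ge1+\tfrac12y_j\quad\vee\quad-w_j^\top u\ge1+\tfrac12y_j,$$

and their cuts are given by (14). With one cone of dimension $n$ for $C$ and one for each cut, the usual formulation has size $257\cdot998=256{,}486$. Theorem 3 gives a formulation of size at most $3{,}302$ and shows that every formulation has size at least $2{,}054$.

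#### 4.3.2 Split Disjunctions on a Paraboloid

Consider the paraboloid $\{(x;t)\in\mathbb R^p\times\mathbb R:x^\top Mx\le t\}$, where $M$ is positive definite and $p\ge2$. By [16], the cut for the split $x_j\le\pi\vee x_j\ge\pi+1$ is

$$x^\top M_jx+\frac{(2\pi+1)x_j-\pi(\pi+1)}{(M^{-1})_{jj}}\le t,\qquad\text{where } M_j:=M-\frac{e_je_j^\top}{(M^{-1})_{jj}}.$$

Suppose $M_j=\sum_i\lambda_{ij}v_iv_i^\top$ with $\lambda_{ij}\geq0$ for all $j$. After we add the constraints $(v_i^\top x)^2\le s_i$, every one of these cuts, for all $j$ and $\pi$, becomes a *linear* inequality in $(x;t;s)$. The least number of squares in a formulation of this kind is $\operatorname{sq}(M_1,\dots,M_p)$.

A change of variables that takes $M$ to $I$ takes each $M_j$ to the orthogonal projection onto a hyperplane, and the $p$ normal vectors are linearly independent. By (8), these projections are assembled from the columns of the matrices $E_T$ in Lemma 2. There are at most $p\lceil\log_2p\rceil$ such columns because the root contributes none.

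In the other direction, let $\Gamma$ have the columns $w_1,\dots,w_p$ from (10) with $d=k=p$, and take $M:=(\Gamma^\top\Gamma)^{-1}$. The substitution $x=\Gamma^\top u$ takes $M_j$ to $W_j$, so Lemma 3 applies. Hence,

$$pH_{p-1}\ \le\ \max_M\ \operatorname{sq}(M_1,\dots,M_p)\ \le\ p\lceil\log_2p\rceil.$$

For $p=4$, the maximum is exactly $8$, whereas diagonalizing the four matrices separately uses $12$ squares.

The lower bound in this example concerns only formulations of the kind just described. We do not know whether split cuts require the logarithm in arbitrary formulations. We also leave open the leading constant in Theorem 3, which lies between $k\ln k$ and $k\log_2k$.
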